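# Barren plateaus in quantum convolutional neural networks with repeated blocks are undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Gao proposed a scheme for detecting barren plateaus in circuits of $R_X,R_Z,H$ and CNOT gates with independent uniform angles, and applied it to a quantum convolutional neural network (QCNN). We show that no algorithm can carry out such an analysis for all QCNNs over these gates. Our networks consist of one layer of single-qubit rotations, followed by copies of one convolution block and one pooling block, and one qubit is measured. Given the two blocks, whose size is arbitrary but independent of the number $n$ of qubits, it is undecidable which of two cases holds. In the first, all but a constant number of the block parameters have gradient variance $n^{-O(1)}$ on every pure product input. In the second, every parameter has variance $2^{-\Omega(n)}$ on every input. We also prove that, in this class, an inverse-polynomial lower bound on the largest variance always has a finite certificate. Trainability is therefore exactly as hard to decide as the halting problem.

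## 1 Introduction

Parameterized quantum circuits are often trained by gradient methods from a random starting point. This becomes impractical when the variance of the gradient is exponentially small in the number of qubits, which is called a barren plateau (BP) [1]. The QCNN [2] is a standard architecture for avoiding BPs. Pesah et al. [3] proved variance lower bounds for it when its blocks are independent 2-designs, and Barthel and Miao [4] treated related networks with Haar-random tensors.

Zhao and Gao [5] removed the design assumption. For circuits of $R_X,R_Z,H$ and CNOT gates, they used the ZX-calculus to express the variance as a tensor network shaped like the circuit. For one QCNN this gave a lower bound of $n^{-9}$ times a factor depending on the input and the observable. Their method was applied to other networks in [6]. For a single circuit on a product input, the variance can be estimated efficiently to additive error [7, 8].

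The scheme leaves one step to be done by hand: finding how the tensor network scales. For a QCNN that network repeats a finite pattern, so one may hope to automate this step.

The closest earlier obstruction is due to Röseler, Willsch and Michielsen [9, Theorem II.1]. They showed that BPs are undecidable when the $n$-th circuit is printed by an arbitrary program. Their program runs a Turing machine for $n$ steps and then prints one of two product circuits, with the global observable $Z^{\otimes n}$. The computation takes place in the program, so the argument does not apply to an ansatz obtained by repeating fixed blocks.

We study QCNNs specified by two finite blocks, which we call a *template*, together with an initial layer of single-qubit rotations (Definition 1). We prove two results.

1. It is undecidable whether the largest gradient variance is bounded below by a constant on all pure product inputs, or is $2^{-\Omega(n)}$ on all inputs (Theorem 1). This is the widest possible gap in the class.
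2. The largest variance has an inverse-polynomial lower bound on pure product inputs if and only if the template has a finite certificate (Theorem 2). The certificate describes nonnegative contributions that lose a bounded factor per layer, in the spirit of [5].

The first result has the same form as the undecidability of the spectral gap [10], where finite local data determine the systems of all sizes. Its proof uses tiles on a hyperbolic grid, as do [11, 12], and takes from Kari [11] the use of balanced sequences with bounded carries.

The main difficulty is that the variance also sums over configurations that violate the tiling rules. A violation that affects few qubits could fake a halting computation. Tilings of the Euclidean plane that tolerate sparse errors were built in [13]. Here we handle arbitrary errors with a conserved *debt*. Only halting computations or violations can reduce it, and violations leave a proportional permanent trace.

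Section 2 fixes the setting. Section 3 shows how a QCNN can run a randomized linear rule, and Section 4 gives the two theorems. The longer proofs are in the appendices.

## 2 Preliminary

### 2.1 QCNNs generated by a template

We work under the assumption of [5].

**Assumption 1.** The gates are $R_X,R_Z,H$ and CNOT. Every rotation has its own angle, and the angles are independent and uniform on $[-\pi,\pi]$.

**Definition 1.** A *template* is an integer $b\ge1$ together with two circuits $V,W$ on $2b$ qubits over these gates. For $d\ge 1$ it generates a circuit $U_d$ on $n=b2^d$ qubits, grouped into *cells* of $b$ qubits. *Level* $\ell$ is a ring of $2^\ell$ cells, and the input is level $d$.

1. The *input layer* applies $R_XR_ZR_XR_Z$ to each qubit.
2. For $\ell=d,\dots,1$, *layer* $\ell$ applies $V$ to all pairs of cells $(2x+1,2x+2)$ of level $\ell$, and then $W$ to all pairs $(2x,2x+1)$. Cell $2x$ becomes cell $x$ of level $\ell-1$, and cell $2x+1$ is discarded.

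The observable $O$ is $Z$ on the first qubit of level $0$. For an input state $\rho$, put
$$\langle O\rangle=\mathrm{Tr}(\rho\, U_d^\dagger OU_d),\qquad v_d(\rho)=\max_j\mathbf{Var}\left[\frac{\partial\langle O\rangle}{\partial\theta_j}\right].$$

A template is *trainable* if $v_d(|0\rangle\langle0|^{\otimes n})\ge n^{-\gamma}$ for some $\gamma$ and all $d$. It *has a BP* if $v_d(\rho)\le2^{-cn}$ for some $c>0$, all $d$ and all $\rho$.

### 2.2 The variance of gradients

We use the known Pauli-basis form of the variance; compare [5, 7, 8]. Give each rotation a fair coin, and propagate $O$ backwards through the circuit, ignoring signs. A fixed gate conjugates the current Pauli string. A rotation is *active* if its generator anticommutes with the string. If it is active and its coin is $1$, the string is multiplied by the generator. Otherwise the string is unchanged.

Let $P_\ell$ be the resulting random string on level $\ell$. Thus $P_0=O$, and $P_d$ has not yet passed through the input layer. A cell is *occupied* if the string is not the identity on it, and the *weight* $|P|$ is the number of occupied cells. Define
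$$\Lambda_d=\mathbf E\big[(3/4)^{|P_d|}\big].$$

**Lemma 1.** Under Assumption 1 the following hold.

- (a) $v_d(\rho)\le\Lambda_d$ for every $\rho$.
- (b) If $\rho$ is a pure product state and $\theta_j$ is outside the input layer, then $\mathbf{Var}[\partial_j\langle O\rangle]\ge\mathbf E[\mathbf 1_{j\text{ active}}\,4^{-b|P_d|}]$.
- (c) If $\rho$ is a pure product state, then $v_d(\rho)\ge\Lambda_d^{5b}/(4n)$.

*Proof.* The gradient has mean zero by periodicity. A rotation with generator $G$ sends an anticommuting string $P$ to $P\cos\theta\pm P'\sin\theta$, where $P'=iGP$. The tensor square of this operator averages to $(P\otimes P+P'\otimes P')/2$, and so does the tensor square of its derivative. A commuting string is fixed and has derivative zero. Averaging gate by gate gives
$$\mathbf{Var}[\partial_j\langle O\rangle]=\mathbf E\big[\mathbf 1_{j\text{ active}}\,\mathrm{Tr}(\rho P_{\rm in})^2\big],\tag{1}$$
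where $P_{\rm in}$ is the string after the input layer.

That layer sends $X$ to $(X,Y,Z)$ with probabilities $(\frac38,\frac38,\frac14)$. For $Y$ and $Z$ the probabilities are $(\frac5{16},\frac5{16},\frac38)$. Suppose $P_d$ acts nontrivially on $k$ qubits, so $|P_d|\le k\le b|P_d|$. The sum of $\mathrm{Tr}(\rho P)^2$ over strings with exactly this support is at most $2^k$, because the reduced state has purity at most one. For a pure product state the sum equals $1$. Hence $\mathbf E[\mathrm{Tr}(\rho P_{\rm in})^2\mid P_d]$ is at most $(3/4)^k$, and in the product case it is at least $4^{-k}$. This proves (a) and (b).

At least one of the $4n$ input rotations is always active. Summing (1) over them and using Jensen's inequality gives
$$4n\,v_d(\rho)\ge\mathbf E[4^{-b|P_d|}]\ge\mathbf E[(3/4)^{5b|P_d|}]\ge\Lambda_d^{5b}.\qquad\square$$

### 2.3 Two-counter machines

A two-counter machine $\mathcal M$ has a finite state set $Q$, a start state $q_0$, a halting state $q_h\ne q_0$, and two nonnegative counters, initially zero. Each $q\neq q_h$ has either one transition $(q,\mathrm{inc}_i,q')$ or two transitions $(q,\mathrm{zero}_i,q')$ and $(q,\mathrm{dec}_i,q'')$. In the second case the machine takes the first transition if counter $i$ is zero, and otherwise decrements it.

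Minsky [14] showed that these machines simulate Turing machines. Their halting problem is therefore complete for the recursively enumerable sets. For our construction we add the transition $(q_h,\mathrm{reset},q_0)$, which clears both counters. This gives seven operations in total.

## 3 Representing linear rules as QCNNs

Fix $K=32$. A *row* is a ring of *sites*, each with a state in $A=\mathbb F_2^m$. Site $x$ has children $Kx,\dots,Kx+K-1$ in the next row, which we number $0,\dots,K-1$.

**Definition 2.** A *linear rule* produces the next row as follows.

1. A site with state $v$ tosses fair coins $r_1,\dots,r_g$ and computes the bits $t_i=r_i\lambda_i(v,t_1,\dots,t_{i-1})$. We call $\lambda_i$ the *control* of coin $i$.
2. It sends messages $\mu^-(v,t),\mu^+(v,t)\in\mathbb F_2^{10}$ to its left and right neighbors.
3. Its child $i$ gets the state $\Phi_i(v,t)+\Psi_i(\mu)$. Here $\mu$ is the message received from the left if $i<16$, and from the right if $i\ge16$.

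All the maps $\lambda_i,\mu^\pm,\Phi_i,\Psi_i$ are $\mathbb F_2$-linear.

Since $K=2^5$, one step of a rule takes five layers of a QCNN. We interleave five runs so that every layer is used.

**Lemma 2.** From a linear rule and a nonzero $a_0\in A$, one can compute a template whose strings $P_\ell$ encode five independent runs of the rule. Run $j\in\{0,\dots,4\}$ starts with $2^j$ sites in state $a_0$, and the sites of its row $k$ are the cells of level $j+5k$. Moreover:

- (a) The rotations of layer $\ell$ correspond to the coins of the sites of level $\ell-1$. A rotation is active exactly when the control of its coin is $1$.
- (b) A site with a nonzero state is an occupied cell.
- (c) If $R$ sites of levels $0,\dots,d-1$ have nonzero states, then $|P_d|\le31+186R$.

The construction stores bits as $I$ or $Z$ and moves used registers to a track on which they never collide. The proof is in Appendix A.

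## 4 Analyzing the BP phenomenon for templates

### 4.1 Tiles for a counter machine

Fix a machine $\mathcal M$. A *live state* is a tuple
$$a=(h,c_1,c_2,u),\qquad h\in Q\cup\{\bot\},\quad c_i\in\{0,1\},\quad u\in\{0,1,K\}.$$
A site with $h\in Q$ is a *head*. The bit $c_i$ is a token of counter $i$, and $u$ is the *debt*. The blank state is $\mathsf s=(\bot,0,0,0)$, and the initial state is $a_0=(q_0,0,0,1)$.

A *color* is a triple $(o,f,J)$ of an operation, a flag $f\in\{0,1\}$, and an integer current with $|J|\le K$. There are $7\cdot2\cdot65=910$ colors. We identify them with distinct nonzero vectors in $\mathbb F_2^{10}$.

A *working tile* for $a$ consists of a left color $(o^-,f^-,J^-)$, a right color $(o^+,f^+,J^+)$, and a live state $a'=(h',c_1',c_2',u')$, subject to three conditions.

- **(T1) Control.** If $h\in Q$, then $f^-=0$ and $(h,o^+,h')$ is a transition. In this case put $f=1$ if $o^+$ is an increment or decrement, and $f=0$ otherwise. If $h=\bot$, then $o^+=o^-$, and $h'$ is $q_0$ for a reset and $\bot$ otherwise. In this case put $f=f^-$.
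- **(T2) Counters.** If $o^+$ is $\mathrm{inc}_i$ or $\mathrm{dec}_i$, then $f^+\le f$, and $c'$ arises from $c$ by respectively adding or subtracting $f-f^+$ in coordinate $i$. If $o^+=\mathrm{zero}_i$, then $c_i=0$, $c'=c$ and $f^+=f$. If $o^+=\mathrm{reset}$, then $c'=(0,0)$ and $f^+=f$.
- **(T3) Debt.** We have $u'\in\{0,K\}$ and
$$u+J^-=u'/K+J^++e,\tag{2}$$
where the *payment* $e\in\{0,1\}$ is zero unless $h=q_h$.

The children of a working tile are $(a',\mathsf s,\dots,\mathsf s)$, and its messages are its two colors. Every live state has a working tile: avoid zero tests and take $f^+=f$, $J^-=u'=e=0$ and $J^+=u$.

A live state with $u=0$ also has an *exit tile*. Its messages are zero, and all its children have a new state $\mathsf w$, called *wild*.

A *segment* is an interval of live sites from a head up to, but excluding, the next head. It encodes the configuration $(h,\sum c_1,\sum c_2)$. We will use the following property.

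**(S)** Suppose the head of a segment has state $q\ne q_h$, and the segment and the next head carry working tiles with matching colors. Then the children of the segment contain exactly one head, in the first position, and encode the next configuration of $\mathcal M$.

Indeed, the operation is constant along the segment, and a zero test inspects every site. For an increment or decrement the flag must drop before the next head, so exactly one token changes. Conversely, the correct transition can always be carried out if some site of the segment has no tokens. A reset turns the children of each site of the segment into a new segment encoding $(q_0,0,0)$.

### 4.2 The linear rule

Let $A$ have a basis consisting of the live states, $\mathsf w$, and one further state $\mathsf p$, called *poison*. Write $v_a$ for the coordinates of $v\in A$.

For each live state $a$, list its tiles as $\tau_1,\dots,\tau_k$. Introduce *tile coins* and indicators $y_\tau$ by
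$$t_{a,i}=r_{a,i}\Big(v_a+v_{\mathsf w}+\sum_{j<i}t_{a,j}\Big),\quad y_{\tau_i}=t_{a,i}\quad(i<k),\qquad y_{\tau_k}=v_a+\sum_{j<k}t_{a,j}.$$
Use $Km$ further coins with control $v_{\mathsf w}$, and group their output bits into vectors $\omega_0,\dots,\omega_{K-1}\in A$.

A site sends the messages $\sum_\tau y_\tau\mu^\pm(\tau)$. On each side, add the message sent to the message received. The resulting twenty bits form the *syndrome*. Call the left ones $\sigma_3,\dots,\sigma_{12}$ and the right ones $\sigma_{16},\dots,\sigma_{25}$, and put $\sigma_i=0$ for all other $i$. Child $i$ gets the state
$$\sum_\tau y_\tau\,\mathrm{child}_i(\tau)+v_{\mathsf p}\,\mathsf p+\omega_i+\sigma_i(\mathsf s+\mathsf p).\tag{3}$$

This is a linear rule, and it acts on basis states as follows.

- A live site selects exactly one of its tiles, and each choice is possible. With zero syndrome it has the children of that tile. With a working tile and nonzero syndrome it has a child in state $\mathsf p$.
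- A site in state $\mathsf p$ sends zero messages. Its children $0,1,2,31$ have state $\mathsf p$. If it receives zero messages, all its children do.
- A site in state $\mathsf w$ whose tile coins are zero sends zero messages, and all its controls equal $1$. If it receives zero messages, its other coins can give its children any states.

Other vectors of $A$ can also occur, and we make no assumption about them.

**Lemma 3.** If $\mathcal M$ halts, then from any row of sites in state $a_0$, some choice of coins leads to a row in which every site has state $\mathsf w$.

The machine is run repeatedly, and the payments eventually clear the debt. The proof is in Appendix B.

**Lemma 4.** Suppose $\mathcal M$ does not halt, and start from any row of sites in state $a_0$. For every choice of coins, at least a fraction $2^{-19}$ of the sites of every row have nonzero states.

Every loss of debt is charged to poison that is never removed. The proof is in Appendix C.

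### 4.3 Undecidability

**Theorem 1.** From a two-counter machine $\mathcal M$ one can compute a template with the following properties under Assumption 1.

1. If $\mathcal M$ halts, there are constants $\ell_0,\gamma$ such that, for every $d$ and every pure product input, each parameter of each layer $\ell\in[\ell_0,d]$ satisfies
$$\mathbf{Var}\left[\frac{\partial\langle O\rangle}{\partial\theta_j}\right]\ge2^{-\gamma\ell}\ge n^{-\gamma}.$$
Moreover, $v_d$ is bounded below on these inputs by a positive constant, so the template is trainable.
2. If $\mathcal M$ does not halt, then for every $d$, every input and every parameter,
$$\mathbf{Var}\left[\frac{\partial\langle O\rangle}{\partial\theta_j}\right]\le(3/4)^{2^{-19}n/b}.$$

*Proof.* Apply Lemma 2 to the rule of Section 4.2. If $\mathcal M$ does not halt, Lemmas 4 and 2(b) give $|P_d|\ge2^{-19}n/b$ for all coins. Part 2 follows from Lemma 1(a).

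Suppose $\mathcal M$ halts. In each of the five runs, choose coins as in Lemma 3, and take $\ell_0$ larger than the levels of the five wild rows. A parameter in layer $\ell\ge\ell_0$ corresponds to a coin of a site $x$ of level $\ell-1$.

From the wild rows on, set all tile coins to zero. Choose the other coins so that the wild state is passed along the ancestors of $x$ to $x$, while all other sites of later rows are zero. The chosen rotation is then active.

There are $R=O(\ell)$ nonzero sites in total, and only their coins matter. Thus this event has probability at least $2^{-gR}$. Lemmas 2(c) and 1(b) bound the variance below by
$$2^{-gR}\,4^{-b(31+186R)}=2^{-O(\ell)}.$$
Taking $\ell=\ell_0$ bounds $v_d$ for $d\ge\ell_0$. Lemma 1(c) covers the finitely many smaller $d$. $\square$

The gap cannot be widened beyond constants in the exponent, since Lemma 1(c) gives $v_d(\rho)\ge(3/4)^{5n}/(4n)$ for every template and every pure product input.

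### 4.4 Certificates of trainability

Now consider an arbitrary template. The step $P_\ell\to P_{\ell+1}$ also makes sense on an infinite line of cells. A *successor* of a string is a possible result of one step.

A *cluster* is a nontrivial finite string, taken up to translation, whose consecutive occupied cells are at distance at most two. Every finite string on the line splits into clusters. So does every string on a ring that has two consecutive empty cells.

Call a set $\mathcal G$ of clusters *saturated* if it contains every cluster having a successor all of whose clusters lie in $\mathcal G$. We define two such sets.

- $\mathcal G_0$ is the least saturated set that includes every finite set $\mathcal S$ of clusters with the following property: each successor of a member of $\mathcal S$ is a single cluster in $\mathcal S$.
- $\mathcal G_1$ is the least saturated set that includes $\mathcal G_0$ and all cycles. A *cycle* is a sequence $C_0,\dots,C_k=C_0$ with $k\ge1$, in which each $C_i$ with $i<k$ has a successor consisting of $C_{i+1}$ and possibly further clusters from $\mathcal G_0$.

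**Definition 3.** A *certificate* is a possible value of some $P_\ell$ that splits into clusters of $\mathcal G_1$, together with derivations of these memberships.

A certificate is a finite object and can be checked by an algorithm.

**Theorem 2.** Under Assumption 1, the following are equivalent for every template.

1. For some $\gamma$ and infinitely many $d$, there is an input $\rho$ with $v_d(\rho)\ge n^{-\gamma}$.
2. The template has a certificate.
3. For some $\gamma$, we have $v_d(\rho)\ge n^{-\gamma}$ for all $d$ and all pure product inputs.

The proof is in Appendix D. Trainability lies between conditions 3 and 1, so it is equivalent to all three.

**Corollary 1.**

- (a) The trainable templates form a complete recursively enumerable set. No algorithm distinguishes them from the templates with a BP, even under the promise that one of these cases holds.
- (b) There is no computable integer-valued function $\Gamma$ of the template such that every trainable template satisfies $v_d(|0\rangle\langle0|^{\otimes n})\ge n^{-\Gamma}$ for all $d$.
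- (c) If ZFC is consistent, some template has a BP that cannot be proved in ZFC.

*Proof.* Part (a) follows from Theorems 1 and 2.

For (b), Eq. (1) shows that $v_d(|0\rangle\langle0|^{\otimes n})$ is a computable rational number. Given $\Gamma$, we could search for a $d$ that violates the bound. By Theorem 1 this would enumerate the nonhalting machines, which is impossible.

For (c), let $\mathcal M$ search for a contradiction in ZFC. By Theorem 1, a proof of the BP would prove the consistency of ZFC, contrary to Gödel's second incompleteness theorem. $\square$

## 5 Discussion

These results locate the limit of the scheme of [5] for the QCNNs of Definition 1. Keeping nonnegative terms with a bounded loss per layer is enough to prove trainability whenever it holds. However, the search for such terms has no computable stopping time. Nor can the exponent $9$ of [5] be replaced by a computable function of the blocks that works for all trainable templates at all sizes.

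The theorems do not conflict with the bounds for the particular blocks of [5] or the 2-design blocks of [3]. Our cell size $b$ depends on the machine, and the rotations inside our blocks act on only some of the qubits. We leave open whether undecidability persists when every qubit receives a general single-qubit rotation between consecutive layers.

## A Proof of Lemma 2

We list gates in the order in which the Pauli string meets them, which is the reverse of the circuit order.

**Bits and coins.** Represent a bit $z$ by $Z^z$. On such strings a CNOT adds one bit to another, so any linear function can be added to a separate register.

To toss a coin with control $\lambda$, take two qubits $\alpha,\beta$ carrying the identity. Write $\lambda$ on $\alpha$, apply $R_X$ to $\alpha$, and apply $\mathrm{CZ}=H_\beta\,\mathrm{CNOT}_{\alpha\beta}\,H_\beta$. The rotation is active exactly when $\lambda=1$, and it turns $Z$ into $Y$ when its coin $r$ is also $1$. Thus $\beta$ ends with the bit $r\lambda$. The qubit $\alpha$ is never read again.

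**Cells.** The *data* of a cell are the registers
$$D_0\in A,\quad D_1\in A^{16},\quad D_2\in A^8,\quad D_3\in A^4,\quad D_4\in A^2,$$
and a message register of ten bits. They occupy the first $\kappa=31m+10$ qubits. The cell also has a *garbage* register of $\kappa+2g$ qubits, so $b=2\kappa+2g$. The state of the site is $D_0$.

**The block $W$.** The left cell carries the parent's string and the right cell carries the identity. Use $2g$ qubits of the right cell to compute $t$ from $D_0$. On its remaining $2\kappa$ qubits, write the data of two new cells.

- The left one gets $D_1=(\Phi_0,\dots,\Phi_{15})$ and the message $\mu^-$.
- The right one gets $D_1=(\Phi_{16},\dots,\Phi_{31})$ and the message $\mu^+$.
- For $i=1,\dots,4$, the two halves of the parent's $D_i$ are copied to the registers $D_{(i+1)\bmod5}$ of the left and right cell.

Then permute the qubits, using three CNOTs for each swap, to put the new data in place. The parent's data and the $2g$ coin qubits become the garbage of the left cell. The parent's garbage becomes that of the right cell.

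**The block $V$.** In each of its two cells, add the appropriate values $\Psi_i(\mu)$ to $D_1$, where $\mu$ is the message stored in the other cell.

**The initial string.** We want every entry of $D_0,\dots,D_4$ at level $0$ to equal $a_0$, with message zero. This is a nonzero vector, so some CNOT circuit $B$ on the data qubits produces it from $Z$ on the first qubit. Begin $W$ with $B$ on its left cell, and end $V$ with $B^{-1}$ on both cells. These circuits cancel between layers and do not change which cells are occupied.

The $K$ child states computed from a site reach the registers $D_0$ of its descendants five levels later. The initial contents of $D_0,D_4,D_3,D_2,D_1$ start runs $0,1,2,3,4$, respectively. Different runs use different coins. This proves the description of the runs, together with (a) and (b).

For (c), a site with state zero has $t=0$ and sends zero messages. Hence nonzero data at a level $\ell\ge5$ require a nonzero site one to five levels earlier, which is an ancestor or the neighbor of an ancestor. Each nonzero site accounts in this way for at most $3(2+4+\dots+32)=186$ cells. Levels $0,\dots,4$ contain $31$ cells. So at most $31+186R$ cells of levels up to $d$ have nonzero data.

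An occupied cell of level $d$ either has nonzero data or holds garbage created by an earlier cell with nonzero data. Garbage is never copied, so (c) follows. $\square$

## B Proof of Lemma 3

Suppose $\mathcal M$ halts after $T\ge1$ steps, and let row $k$ have $N_k=N_0K^k$ sites.

First choose operations and flags so that every segment simulates $\mathcal M$ and resets on reaching $q_h$. Increments are always possible, since row $0$ has no tokens and every later segment contains a blank. Resets occur in the rows $T+i(T+1)$ for $i\ge0$. When $i\ge1$, the heads of such a row lie at the multiples of $L=K^{T+1}$.

Let every head pay $e=1$ in the reset rows with $i=1,\dots,L$, and make no other payments. Put $\eta_0=1$. Let $\eta_{k+1}=\eta_k-1/L$ if row $k$ is one of these paying rows, and $\eta_{k+1}=\eta_k$ otherwise. Then $N_k\eta_{k+1}$ is always an integer, since $L$ divides $N_k$ from the first paying row on.

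In row $k$ choose
$$u'(x)=K\big(\lfloor(x+1)\eta_{k+1}\rfloor-\lfloor x\eta_{k+1}\rfloor\big)\in\{0,K\},$$
$$J(x)=\sum_{0\le y<x}\big(u(y)-e(y)-u'(y)/K\big).$$
The currents $J^-=J(x)$ and $J^+=J(x+1)$ satisfy (2). We must check that they are bounded by $K$ and close up around the ring.

The sum $\sum_{y<x}u(y)$ equals $x$ in row $0$ and $K\lfloor\lceil x/K\rceil\eta_k\rfloor$ in later rows. The sum $\sum_{y<x}e(y)$ equals $\lceil x/L\rceil$ in paying rows and $0$ otherwise. Therefore
$$\sum_{y<x}u(y)-x\eta_k\in(-K,K),$$
$$\sum_{y<x}e(y)-x(\eta_k-\eta_{k+1})\in[0,1),$$
$$\sum_{y<x}u'(y)/K-x\eta_{k+1}\in(-1,0].$$
It follows that the integer $J(x)$ satisfies $|J(x)|\le K$. All three differences vanish at $x=N_k$, so $J(N_k)=J(0)=0$.

Thus all colors match and all syndromes vanish. In the row after the last paying row every debt is zero. Let all its sites choose the exit tile. The syndromes vanish again, and the following row is entirely wild. $\square$

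## C Proof of Lemma 4

Fix all coins and a final row $r$, and let row $k$ have $N_k$ sites. We classify sites recursively.

- A site is *good* if it lies in row $0$ or its parent is sound.
- A good site is *sound* if it selects a working tile and has zero syndrome.
- A good site is *faulty* if it selects a working tile and has nonzero syndrome.

By (3), good sites are live. A good site that is neither sound nor faulty selects the exit tile and has no debt. Let $F_k$ count the faulty sites of row $k$, and put
$$\phi=\sum_{k<r}F_k/N_k.$$

**Step 1: faults leave poison.** Call a site *sealed* if it and both its neighbors have state $\mathsf p$. Child $1$ of a site in state $\mathsf p$ is sealed.

All children of a sealed site have state $\mathsf p$. So do child $31$ of its left neighbor and child $0$ of its right neighbor. Hence all children of a sealed site are sealed.

A faulty site has a child in state $\mathsf p$, and thus a sealed grandchild. Distinct faulty sites have disjoint sets of descendants. So at least a fraction $\phi/K^2$ of row $r$ has state $\mathsf p$.

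**Step 2: the sound region has a small boundary.** Call an edge between neighboring sites *open* if exactly one endpoint is sound. Let $B_k$ count the open edges of row $k$.

Take an open edge with sound endpoint $x$ and other endpoint $y$. Let $z$ be the earliest ancestor of $y$, possibly $y$ itself, that is not sound. Then $z$ is good. The ancestor $x'$ of $x$ in the row of $z$ is sound, so it differs from $z$ and is adjacent to it.

If $z$ selected the exit tile, it would send the zero message. Colors are nonzero, so $x'$ would have a nonzero syndrome, a contradiction. Hence $z$ is faulty, and the open edge is one of the two borders of its interval of descendants. This gives $B_k\le2\sum_{j\le k}F_j$, and therefore
$$\sum_{k<r}\frac{B_k}{N_k}\le\frac{2K}{K-1}\,\phi\le3\phi.\tag{4}$$

**Step 3: each payment uses up an open edge.** Let $E_k$ count the sound sites of row $k$ with $e=1$. We assign to each such site a distinct open edge in an earlier row.

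Let $x_k$ be such a site, so it is a head in state $q_h$. Follow its ancestors $x_{k-1},x_{k-2},\dots$ back to the first $x_i$ that lies in row $0$ or whose parent performed a reset. All these sites are sound. By (T1), the sites $x_i,\dots,x_{k-1}$ are heads in states other than $q_h$. The site $x_i$ has head state $q_0$ and no tokens, and $i<k$.

Let $I_i=\{x_i\}$ if $i=0$, and otherwise let $I_i$ consist of $x_i$ and its siblings. In both cases $I_i$ encodes $(q_0,0,0)$. Let $I_j$ be its set of descendants in row $j$, and let $z_j$ be the site immediately to the right of $I_j$.

If $z_j$ is good, it is a head. For $j=i=0$ this is clear. For $j=i>0$, the parent of $z_i$ is sound and receives a reset from the left. Whether or not that parent is a head, (T1) makes its child $0$ a head. For $j>i$, use that child $0$ of a sound head is a head.

If all sites of $I_j\cup\{z_j\}$ were sound for $i\le j<k$, property (S) would show that $\mathcal M$ reaches $q_h$ from $(q_0,0,0)$. Since it does not, there is a least $j\in[i,k)$ for which one of these sites is not sound. By (S) and minimality, $x_j$ is the only head in $I_j$. Walk to the right from $x_j$ until the first site that is not sound, and assign the last edge crossed to $x_k$.

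This edge is open. It determines $x_j$ as the nearest head on its left. In turn, $x_k$ is the first site in state $q_h$ reached from $x_j$ by repeatedly taking child $0$. So the assignment is injective. Since $N_j\le N_k$, Eq. (4) gives
$$\sum_{k<r}E_k/N_k\le3\phi.\tag{5}$$

**Step 4: balance of debt.** Let $\Delta_k$ be the total debt of the good sites of row $k$, divided by $N_k$. Then $\Delta_0=1$, and the sum of $u'/K$ over the sound sites of row $k$ is $N_k\Delta_{k+1}$.

Sum (2) over these sound sites. The currents cancel except on open edges, each of which contributes at most $K$. Each faulty site has debt at most $K$. Thus
$$\Delta_k-\Delta_{k+1}\le(KF_k+KB_k+E_k)/N_k.$$
By (4) and (5),
$$1-\Delta_r\le(4K+3)\phi\le5K\phi.$$

If $\phi\ge1/(10K)$, Step 1 shows that a fraction at least $1/(10K^3)>2^{-19}$ of row $r$ is nonzero. Otherwise $\Delta_r\ge1/2$. Each debt is at most $K$, so a fraction at least $1/(2K)$ of the row is good, and hence nonzero. $\square$

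## D Proof of Theorem 2

### D.1 Three facts about clusters

The *cone* of cell $x$ is the set $\{2x-1,\dots,2x+2\}$ on the next level. Cells at distance at least three have cones at distance at least three, and they involve disjoint gates. Hence different clusters evolve independently and never merge.

For a cluster $C$, let $C^{(t)}$ be the string after $t$ steps, and put $\Lambda_t(C)=\mathbf E[(3/4)^{|C^{(t)}|}]$. Let $L(C)$ be the number of cells from its first to its last occupied cell, so $L(C)\le2|C|$.

**Fact 1.** The cone of every occupied cell contains an occupied cell. Every later descendant of a string $P$ has weight at least $|P|/5$.

*Proof.* For fixed coins, a step is conjugation by the Clifford circuit with the corresponding angles $0$ and $\pi/2$. If $x$ is occupied, some Pauli string on cell $x$ anticommutes with $P$. Its image lies in the cone of $x$ and anticommutes with the image of $P$. This proves the first claim. For the second, greedily choose at least $|P|/5$ occupied cells at mutual distance at least three, and iterate the first claim. $\square$

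**Fact 2.** If $C\notin\mathcal G_0$, then $\Lambda_t(C)\to0$.

*Proof.* Otherwise, with positive probability, $|C^{(t)}|$ does not tend to infinity. By Fact 1 it is then bounded.

The multiset of clusters is a Markov chain with finitely many states of each weight. Almost surely, the set of states visited infinitely often is closed under transitions. On a bounded trajectory this set is finite and nonempty. The number of clusters never decreases, so it is constant on this set.

The clusters occurring in these states therefore form a set $\mathcal S$ as in the definition of $\mathcal G_0$. Applying saturation backwards along the trajectory gives $C\in\mathcal G_0$, a contradiction. $\square$

**Fact 3.** Suppose a successor of $C$ consists of a cluster $C'$ and other clusters of total weight $w$. Then
$$2L(C)-4-7w\le L(C')\le2L(C)+2.$$

*Proof.* The cones of the occupied cells of $C$ cover an interval of length $2L(C)+2$, which gives the upper bound.

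By Fact 1 the successor spans at least $2L(C)-4$ cells. Consecutive cones start at most four cells apart, so any seven consecutive cells of the interval contain a whole cone. Each gap of the successor thus has at most six cells. Its span is therefore at most $L(C')+7w$. $\square$

### D.2 The equivalence

Condition 3 clearly implies condition 1.

**Condition 2 implies condition 3.** If $C$ has a successor of probability $p$ with clusters $C_1,\dots,C_k$, then
$$\Lambda_{t+1}(C)\ge p\prod_i\Lambda_t(C_i).\tag{6}$$
Members of a set $\mathcal S$ keep bounded weight forever. By (6), $\inf_t\Lambda_t(C)>0$ for every $C\in\mathcal G_0$.

Along a cycle, (6) then gives $\Lambda_{t+1}(C_i)\ge c\,\Lambda_t(C_{i+1})$ for some $c>0$. So $\Lambda_t(C)\ge2^{-O(t+1)}$ on cycles, and by (6) for every $C\in\mathcal G_1$. A certificate therefore gives $\Lambda_d\ge2^{-O(d)}$, and Lemma 1(c) gives condition 3.

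**Condition 1 implies condition 2.** Suppose there is no certificate. We show that, for every fixed $\gamma\ge1$,
$$\Pr[\,|P_d|\le\gamma d\,]\le2^{-\omega(d)}.\tag{7}$$
Then $\Lambda_d\le(3/4)^{\gamma d}+2^{-\omega(d)}$ for every $\gamma$. Hence $\Lambda_d=n^{-\omega(1)}$, and Lemma 1(a) excludes condition 1.

Let $d$ be large and put $a=\lfloor d/4\rfloor\ge d/5$. Reveal $P_a$. If it has no two consecutive empty cells, Fact 1 gives $|P_d|\ge2^{a-1}/5>\gamma d$.

Otherwise $P_a$ has a cluster $C_a\notin\mathcal G_1$, since there is no certificate. Reveal the successor of this cluster only. By saturation it contains a cluster $C_{a+1}\notin\mathcal G_1$. Continue up to $C_{2a}$, breaking ties by a fixed rule.

Call the other clusters of these successors *fragments*, and let $w$ be their total weight at birth. Given the revealed information, the fragments evolve independently with their original transition probabilities.

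By Fact 1, the event in (7) is impossible unless $w+|C_{2a}|\le5\gamma d$. Assume this inequality, which depends only on the revealed information. Summing the lower bound of Fact 3 gives
$$\sum_{\ell=a}^{2a-1}L(C_\ell)\le4a+7w+2|C_{2a}|\le36\gamma d\le180\gamma a.$$
So at least $a/2$ of these levels are *short*, meaning $L(C_\ell)\le S:=360\gamma$.

Let $\nu$ be the number of clusters of length at most $S$. Divide $[a,2a)$ into blocks of $4\nu$ consecutive levels and a remainder. If $\beta$ blocks contain more than $\nu$ short levels, then
$$a/2\le4\nu\beta+a/4+4\nu.$$
For large $d$ this gives $\beta\ge d/(100\nu)$.

In each of these $\beta$ blocks, some cluster of length at most $S$ occurs twice. Between the two occurrences a fragment outside $\mathcal G_0$ must be born. Otherwise we would have a cycle, and the cluster would lie in $\mathcal G_1$. By the upper bound of Fact 3, this fragment has length at most $S'=2^{4\nu}(S+2)$. It evolves for at least $d/2$ further steps.

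Define
$$\varepsilon_d=\sup\{\Lambda_t(C):\ C\notin\mathcal G_0,\ L(C)\le S',\ t\ge d/2\}.$$
Only finitely many clusters are involved, so $\varepsilon_d\to0$ by Fact 2. By independence and Markov's inequality, the conditional probability that $|P_d|\le\gamma d$ is at most
$$(4/3)^{\gamma d}\,\varepsilon_d^{\,d/(100\nu)}=2^{-\omega(d)}.$$
This bound is uniform in the revealed information, which proves (7). $\square$
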